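# The Optimal Memory of Stochastic Optimization under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many memory states an algorithm needs to locate the minimizer of a strongly convex function of $d$ variables from noisy function values ($r=0$) or noisy gradients ($r=1$). For objectives of Hölder smoothness $\beta>2$, accuracy $\varepsilon$ and confidence $1-\delta$, the answer is $\Theta(\varepsilon^{-\kappa}\log(1/\delta))$, where $\kappa=\max\{2,\,d,\,(d+\beta-r)/(\beta-1)\}$. If there is a tie in this maximum, our bounds match up to a power of $\log(1/\varepsilon)$. For $d\ge3$ the result is a phase transition at $\beta=(2d-r)/(d-1)$. Above this threshold, at fixed confidence, the whole computation needs only $O(1)$ more bits than its output. The memory-optimal algorithm also uses the optimal number of queries up to logarithmic factors.

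## 1 Introduction

An implementation of stochastic gradient descent stores its iterate with finite precision. With a constant step-size $\alpha$, it runs the recurrence

$$\theta_{n+1}=\mathrm{Round}_\Delta(\theta_n-\alpha Y_n),\tag{1}$$

where $Y_n$ is a noisy gradient and $\mathrm{Round}_\Delta$ is unbiased rounding to a grid of mesh $\Delta$. On a bounded domain, this is a machine with about $\Delta^{-d}$ states. Its iterates fluctuate around the minimizer $\theta^*$ at scale $\sqrt\Delta$ [12, 20], so accuracy $\varepsilon$ takes $\varepsilon^{-2d}$ states. If the Hessian is Lipschitz, the bias is only of order $\Delta$, and averaging removes the fluctuations [20]. However, the average is a second vector to be stored, so the count is again at least $\varepsilon^{-2d}$.

Writing down the answer takes only $\varepsilon^{-d}$ states. In dimension one the gap cannot be avoided, since estimating the bias of a coin takes order $\varepsilon^{-2}$ states [11]. We ask what the right number is in general, and how it depends on the oracle and on the smoothness of the objective.

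We answer this question for all randomized time-invariant machines. Theorem 1 shows that, outside some critical cases, the optimal number of bits is

$$\kappa\log_2\frac1\varepsilon+\log_2\log\frac1\delta+O(1),\qquad \kappa=\max\Big\{2,\ d,\ \frac{d+\beta-r}{\beta-1}\Big\}.\tag{2}$$

The three terms in the maximum are the costs of estimating one number, of storing the output, and of making a precise measurement near $\theta^*$ while remembering where to make it. In the critical cases, (2) holds with an error $O(\log\log(1/\varepsilon))$.

Theorem 2 gives the corresponding minimax excess risk. For noisy gradients, a Lipschitz Hessian and $d\ge3$, the best risk with $S$ states has order $(\log S/S)^{2/d}$, against $S^{-1/d}$ for (1). Theorem 3 shows that minimal memory costs at most logarithmic factors in the number of queries.

The main obstacle is that the algorithm cannot hold a precise query point and a long counter at the same time. It must therefore use coarse query points, which give biased answers. We write the bias as a telescoping sum over scales. A correction at a fine scale needs a precise location but has a small range, and the reverse is true at a coarse scale. We add the corrections modulo a small period, so that their full sum is never stored. This yields the binary digits of $\theta^*$, starting from the least significant one.

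*Roadmap.* Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the theorems. Section 5 gives the main construction and states the lower bounds. The remaining proofs are in the appendices.

## 2 Related work

Hellman and Cover [7] found the optimal error of a finite-state test between two hypotheses. Samaniego [17] and Leighton and Rivest [11] showed that the optimal mean squared error for a Bernoulli parameter is $\Theta(1/S)$, and Berg, Ordentlich and Shayevitz [3] attained it with a deterministic machine. Jain and Tyagi [8] studied the gap between testing and estimation. See [4] for a survey. In these works the machine receives its samples passively. Here it must also remember where to sample, which is the source of the third term in (2).

Woodworth and Srebro [19] formalized memory-limited convex optimization with exact oracles and recorded the lower bound that comes from storing the output. Later work proves memory–query trade-offs as the dimension grows [13, 14]. We study a different regime, with a fixed dimension, a noisy oracle, and memory measured to within a constant number of bits. Work on low-precision training analyzes particular algorithms such as (1) [12, 18, 20]. To our knowledge, the exponent of the optimal number of states for our function classes was not known for any $d\ge2$. Without a memory limit, the optimal number of queries has order $\varepsilon^{-2}$ for gradients and $\varepsilon^{-2\beta/(\beta-1)}$ for function values [16].

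Our proofs borrow several ideas. Recovering a number from rough estimates of its multiples modulo one is the classical part of Kitaev's phase estimation [10]. Telescoping a bias over scales is the principle of multilevel Monte Carlo [5]. Fitting a polynomial near a preliminary estimate is standard for locating an optimum [2]. Our sign test is related to Bernoulli factories [9] and to Wald's sequential test.

On the lower-bound side, Lemma 9 refines the ratio bound of [7], and its simplest consequence, (7), is a form of the support bound of Owen and Horowitz [15]. The one-dimensional bound follows [11] in using the Markov chain tree theorem. Corollary 4 uses the Markovian noise model and the Poisson equation as in Allmeier and Gast [1].

## 3 Model and preliminaries

### 3.1 Objectives and oracles

Fix $d\ge1$, $r\in\{0,1\}$, $\beta>2$, $\Lambda\ge3$ and $G\ge8d$. Let $k=\lceil\beta\rceil-1$, $\mathcal X=[-1,1]^d$ and $\mathcal X_0=[-\frac12,\frac12]^d$. For $F:\mathcal X\to\mathbb R$, put $f=F$ if $r=0$ and $f=\nabla F$ if $r=1$. An *instance* is an objective and an oracle that satisfy the following assumptions.

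- **(A1)** $\nabla^2F\succeq I$, and the minimizer $\theta^*$ belongs to $\mathcal X_0$.
- **(A2)** The partial derivatives of $F$ of orders $2,\dots,k$ are bounded by $\Lambda$. Those of order $k$ are $(\beta-k)$-Hölder with constant $\Lambda$.
- **(A3)** A query at $x$ returns a fresh sample $Y$ from a law that depends only on $x$, with $\mathbb EY=f(x)$ and $\|Y\|_\infty\le G$.

A Lipschitz Hessian corresponds to $\beta=3$.

### 3.2 Machines and their risk

An $S$-state machine consists of an initial state, a query point $x(u)\in\mathcal X$ and an output $\hat\theta(u)\in\mathcal X$ for each state $u$, and a randomized transition rule. In state $U_n$, it queries $x(U_n)$, receives $Y_n$, and draws $U_{n+1}$ from a law that depends only on $(U_n,Y_n)$.

On each instance, $(U_n)$ is a finite Markov chain, so its law has a Cesàro limit. We write $\hat\theta$ for the output of a state drawn from this limit. If the machine halts by entering an absorbing state, $\hat\theta$ is its final answer.

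Let $S^*(\varepsilon,\delta)$ be the least $S$ for which some machine satisfies $\mathbf P(|\hat\theta-\theta^*|>\varepsilon)\le\delta$ on every instance. Let $\mathcal R^*(S)$ be the minimax value of $\mathbb EF(\hat\theta)-F(\theta^*)$ over $S$-state machines.

### 3.3 Discussion of the model and its limits

As in [7, 11], randomness and the transition table are free, while everything carried from one step to the next is counted, including any clock. As in [19], the query point is a function of the state.

The lower limits on $\Lambda$ and $G$ only make room for our hard instances. The risk is a worst case over bounded noise. Known noise laws with unbounded likelihood ratios can behave quite differently [6]. Our constants depend on $d$, so the results do not address growing dimension.

### 3.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathbb T}$ for the distance to the nearest integer, and $L_\gamma=\log(1/\gamma)$. Constants, including those hidden in $O(\cdot)$ and $\asymp$, depend only on $d,\beta,\Lambda,G$. We set

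$$s=\beta-1,\qquad b=d+1-r,\qquad a=\max\{2,\,1+b/s\},\qquad \nu=2(\beta-r)/s,$$

so that $\kappa=\max\{a,d\}$. We call $(d,\beta,r)$ *critical* if more than one of the three terms in (2) attains the maximum.

We describe machines as programs. The state counts of successive phases add. Running a subroutine while storing a variable multiplies the subroutine's count by the number of values of that variable. Moves that make no query are merged into a neighbouring transition. A *coin* is a subroutine with $O(1)$ states that makes one query and returns an independent sign $\pm1$.

## 4 Main results and illustration

### 4.1 Theoretical results

We start with the memory needed for a given accuracy and confidence.

> **Theorem 1.** Under (A1)–(A3), there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$,
> $$c\,\varepsilon^{-\kappa}L_\delta\ \le\ S^*(\varepsilon,\delta)\ \le\ C\,\varepsilon^{-\kappa}L_\delta\,L_\varepsilon^{\chi},$$
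> where $\chi=0$ in the non-critical cases and $\chi=10$ in the critical cases.

For the expected risk, rare large errors matter. They cost a logarithm when storing the output is the bottleneck.

> **Theorem 2.** Under (A1)–(A3), in the non-critical cases and as $S\to\infty$,
> $$\mathcal R^*(S)\asymp\begin{cases}(\log S/S)^{2/d}&\text{if }\kappa=d,\\ S^{-2/\kappa}&\text{if }\kappa>d.\end{cases}$$
> In the critical cases, $\mathcal R^*(S)$ equals $S^{-2/\kappa}$ up to a power of $\log S$.

The lower bounds allow unlimited time. Our machines nevertheless match, up to logarithms, the query complexity of algorithms with unlimited memory.

> **Theorem 3.** The upper bound of Theorem 1 is attained by a machine that halts after $O(\varepsilon^{-\nu}L_\varepsilon^7L_\delta^2)$ queries in expectation. Here $\nu=2$ for gradients and $\nu=2\beta/(\beta-1)$ for function values.

Independence of the noise is not needed for the memory bounds. Suppose that the oracle has a hidden state $\xi_n$ in a finite set. Given the past, a query at $x$ returns a response bounded by $G$ with mean $y(x,\xi_n)$, and $\xi_{n+1}$ has law $K_x(\xi_n,\cdot)$. The kernels may be periodic.

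> **Corollary 4.** Suppose that for every $x$ the Poisson equation $g_x-K_xg_x=y(x,\cdot)-f(x)$ has a solution bounded by a known constant $\Gamma$. Then the upper bounds of Theorems 1 and 2 still hold, with constants that do not depend on $\Gamma$.

### 4.2 The value of smoothness

The table lists the exponent of $1/\varepsilon$ in the number of states. A star marks a critical case.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| Recurrence (1) | 2 | 4 | 6 | 8 | 20 |
| Optimal, gradients, $\beta=2.25$ | 2 | 2.6 | 3.4 | 4.2 | 10 |
| Optimal, gradients, $\beta=3$ | 2 | 2* | 3 | 4 | 10 |
| Optimal, values, $\beta=2.25$ | 2.6 | 3.4 | 4.2 | 5 | 10 |
| Optimal, values, $\beta=3$ | 2* | 2.5 | 3* | 4 | 10 |

For $d\ge3$, the exponent equals $d$ exactly when $\beta\ge2+(2-r)/(d-1)$. In particular, with a Lipschitz Hessian and $d\ge4$, noisy function values need the same order of memory as exact gradients at fixed confidence.

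## 5 Proof overview and multiscale construction

### 5.1 Proof overview

The upper bounds rest on two lemmas, proved in Appendix B. Lemma 5 finds the sign of a polynomial in several small means while using only one amplifying counter. Lemma 6 approximates $\theta^*$ by a rational function of such means, measured on a coarse grid.

Proposition 7 combines the two lemmas across scales to estimate a coordinate of $\theta^*$ modulo $\rho$ with about $\rho^{-a}$ states. We run it for dyadic $\rho$ increasing from about $\varepsilon$ to $2$. The digits already found at scale $\rho$ take $O((\rho/\varepsilon)^d)$ values. The total is therefore about $\sum_\rho(\rho/\varepsilon)^d\rho^{-a}$, which gives the exponent $\max\{a,d\}$.

The lower bounds are collected in Proposition 8. Their main tool is Lemma 9, which compares two Markov chains by replacing one row of the transition matrix at a time.

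### 5.2 Sign tests and local models

> **Lemma 5.** Fix $B\ge1$. Take at most $B$ coins with mean vector $\mu$, an integer $n\ge1$, and a polynomial $P$ whose degree and sum of absolute coefficients are at most $B$. For $\eta\in(0,1]$ and $\gamma\in(0,1/2]$, there is a procedure with $O(nL_\gamma/\eta)$ states that halts almost surely and returns a sign.
>
> If $\|n\mu\|_\infty\le B$, it makes $O(n^2L_\gamma^2/\eta^2)$ queries in expectation. If also $|P(n\mu)|\ge\eta$, it returns the sign of $P(n\mu)$ with probability at least $1-\gamma$. The constants may depend on $B$.

Let $h_j=2^{-j}$ and $R=\sqrt d\,(d\Lambda+3)$.

> **Lemma 6.** There are integers $j_0,W\ge1$, constants $c_1,C_1>0$, a polynomial $D$ and a vector of polynomials $N$ with the following properties. To each $x\in\mathcal X_0$ and $j\ge j_0$ is associated a vector $z=z(x,j)$ of fixed length.
>
> 1. For each component $z_\omega$, there is a coin with mean $z_\omega/n_j$, where $n_j=Wh_j^{r-2}$.
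> 2. We have $\|z\|_\infty=O(1+|x-\theta^*|/h_j)$. There are $d$ components, written $z_{e_i}$, with $|z_{e_i}-\partial_iF(x)/h_j|\le1$.
> 3. If $|x-\theta^*|\le2Rh_j$, then $D(z)\ge c_1$, and $T(x,j)=x+h_jN(z)/D(z)$ satisfies $|T(x,j)-\theta^*|\le C_1h_j^s$.

### 5.3 Estimating a coordinate modulo a small period

> **Proposition 7.** Let $1\le i\le d$, $\rho\in(0,2]$ and $\gamma\in(0,1/2]$. There is a procedure that returns $y\in\frac1{256}\mathbb Z/\mathbb Z$ such that
> $$\mathbf P\big(\|y-\theta_i^*/\rho\|_{\mathbb T}>1/16\big)\le\gamma.$$
> It has $O(\rho^{-a}L_\gamma)$ states if $b\ne s$, and $O(\rho^{-2}\log^8(4/\rho)L_\gamma)$ states if $b=s$. It makes $O(\rho^{-\nu}\log^7(4/\rho)L_\gamma^2)$ queries in expectation.

*Proof.* Let $J$ be the least integer $J\ge j_0$ with $C_1h_J^s\le\rho/32$. Then $h_J^s\asymp\rho$. Write $\mathcal G_j=h_j\mathbb Z^d\cap\mathcal X_0$.

Every test below is an application of Lemma 5 with one sufficiently large constant $B$. We say that a test *errs* if both hypotheses of that lemma hold and the test returns the wrong sign. Steps 1–4 analyze the procedure up to the first error. The state counts hold regardless of errors.

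**Step 1: a coarse location.** For $j=j_0,\dots,J$, we find a point of $\mathcal G_j$ within distance $Rh_j$ of $\theta^*$. At level $j_0$ the candidates are all the points of $\mathcal G_{j_0}$. At later levels they are the points of $\mathcal G_j$ within distance $3Rh_j$ of the previous choice. There are $O(1)$ candidates. By induction, they include a grid point nearest to $\theta^*$, and their vectors $z$ are bounded.

Let $\tau=d\Lambda+1$. For each candidate, test the signs of the $2d$ polynomials $\tau\pm z_{e_l}$ with gap $\eta=1$. Keep the first candidate for which all answers are positive, or an arbitrary candidate if there is none.

A nearest grid point has $|z_{e_l}|\le d\Lambda/2+1\le\tau-1$, so it passes. Any point $x$ that passes has $|\partial_lF(x)|\le(\tau+2)h_j$ for all $l$. Strong convexity then gives $|x-\theta^*|\le Rh_j$.

Use the error parameter $c\gamma2^{j-J}$ at level $j$, with $c$ small enough that these parameters sum to at most $\gamma/4$. Since $s>1$, the number of states is

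$$O\Big(\sum_{j\le J}h_j^{-d}n_j(L_\gamma+J-j)\Big)=O(h_J^{-b-1}L_\gamma)=O(\rho^{-1-b/s}L_\gamma).$$

The expected number of queries is $O(n_J^2L_\gamma^2)=O(\rho^{-\nu}L_\gamma^2)$.

**Step 2: a telescoping sum.** Let $x_J$ be the point found in Step 1. Define $x_{j-1}$ by rounding each coordinate of $x_j$ down to $\mathcal G_{j-1}$. Then $|x_j-\theta^*|\le Rh_J+\sqrt d\,h_j\le2Rh_j$.

Let $T_j$ be coordinate $i$ of $T(x_j,j)$. Put $\Delta_{j_0}=T_{j_0}$, and $\Delta_j=T_j-T_{j-1}$ for $j>j_0$. By Lemma 6, for a constant $C_2$,

$$\Big|\sum_{j=j_0}^J\Delta_j-\theta_i^*\Big|\le\frac\rho{32},\qquad|\Delta_j|\le C_2h_j^s.\tag{3}$$

Let $|t|\le2C_2h_j^s$. For $j>j_0$, write $z=z(x_j,j)$ and $z'=z(x_{j-1},j-1)$. Then

$$D(z)D(z')\frac{\Delta_j-t}{h_j}=\frac{(x_j-x_{j-1})_i-t}{h_j}D(z)D(z')+N_i(z)D(z')-2N_i(z')D(z).$$

The right side is a polynomial in $(z,z')$ whose coefficients are bounded and determined by $(j,x_j,t)$. The coin means multiplied by $n_j$ are $(z,2^{2-r}z')$, which is a bounded vector. Moreover, $D(z)D(z')\ge c_1^2$. For $j=j_0$ we use $D(z)(\Delta_j-t)/h_j$ in the same way.

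For $\zeta\le C_2h_j^s$, Lemma 5 therefore finds the sign of $\Delta_j-t$ whenever $|\Delta_j-t|\ge\zeta/4$. With error parameter $\gamma'$, it uses

$$O(h_j^{r-1}\zeta^{-1}L_{\gamma'})\ \text{states and}\ O(h_j^{2r-2}\zeta^{-2}L_{\gamma'}^2)\ \text{expected queries}.\tag{4}$$

**Step 3: one correction.** Let $w_j=1+\min\{j-j_0,J-j\}$ and $M_j=256w_j^2$. We estimate $\Delta_j$ to within $\rho/M_j$. We maintain a number $t\in\zeta\mathbb Z$ with $|\Delta_j-t|\le\zeta$, starting from $t=0$ and $\zeta=C_2h_j^s$. While $\zeta>\rho/M_j$, we perform the following stage.

- If the test says $\Delta_j>t+\zeta/4$, add $\zeta/2$ to $t$.
- Otherwise, if a second test says $\Delta_j<t-\zeta/4$, subtract $\zeta/2$ from $t$.
- In all cases, halve $\zeta$.

In terms of the old values of $t$ and $\zeta$, the three possible outcomes place $\Delta_j$ in $[t,t+\zeta]$, $[t-\zeta,t]$ and $[t-\zeta/2,t+\zeta/2]$, respectively. So the invariant is preserved.

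Number the stages backwards by $q=0,1,\dots$, so that stage $q$ has $\zeta>2^q\rho/M_j$. Give its tests the error parameter $c\gamma2^{-q}/w_j^2$. For small $c$, these parameters sum over all $j$ and $q$ to at most $\gamma/4$. At each stage, $t$ takes $O(h_j^s/\zeta)$ values. Summing (4) over $q$ shows that, for a given $x_j$, Step 3 uses

$$O(w_j^5h_j^{s+r-1}\rho^{-2}L_\gamma)\ \text{states and}\ O(w_j^6h_j^{2r-2}\rho^{-2}L_\gamma^2)\ \text{expected queries}.$$

**Step 4: addition modulo one.** Start with $y=0$ and go through $j=J,J-1,\dots,j_0$. At level $j$, add the estimate of $\Delta_j/\rho$ to $y$ modulo one, and round the result to the nearest multiple of $1/M_j$. Then discard the estimate and, if $j>j_0$, replace $x_j$ by $x_{j-1}$.

The final $y$ is a multiple of $1/256$. By (3) and $\sum_jw_j^{-2}\le\pi^2/3$,

$$\|y-\theta^*_i/\rho\|_{\mathbb T}\le\frac1{32}+\frac32\sum_j\frac1{M_j}\le\frac1{32}+\frac{\pi^2}{512}<\frac1{16}.$$

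During level $j$ we store $x_j$, which takes $O(h_j^{-d})$ values, and $y$, which takes $O(w_j^2)$ values. The total number of states is thus

$$O\Big(\rho^{-2}L_\gamma\sum_{j=j_0}^Jw_j^7h_j^{s-b}\Big).$$

The sum is $O(h_J^{s-b})=O(\rho^{1-b/s})$ if $b>s$. It is $O(1)$ if $b<s$, and $O(J^8)$ if $b=s$. This gives the stated counts. The expected number of queries is $O(J^7h_J^{2r-2}\rho^{-2}L_\gamma^2)=O(J^7\rho^{-\nu}L_\gamma^2)$.

**Step 5: running time after an error.** Let $Q\ge1$ be the bound just obtained on the expected number of queries up to the first error or the end of the procedure. After each query, abort with probability $\gamma/(2Q)$ and return $0$. This needs no counter.

An abort before any error has probability at most $\gamma/2$, and an error has probability at most $\gamma/2$. After an error, the expected number of remaining queries is at most $2Q/\gamma$. Hence the failure probability is at most $\gamma$, and the expected total number of queries is at most $2Q$. ∎

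### 5.4 Lower bounds

The next proposition is proved in Appendix A.3.

> **Proposition 8.** Let $\varepsilon$ be small and $\delta\le1/4$. Suppose that an $S$-state machine has $\mathbf P(|\hat\theta-\theta^*|>\varepsilon)\le\delta$ on every instance. Then:
>
> **(a)** $S\ge c\,\varepsilon^{-(d+\beta-r)/(\beta-1)}L_\delta$;
>
> **(b)** $S\ge c\,\varepsilon^{-d}L_\delta$;
>
> **(c)** $S\ge c\,\varepsilon^{-2}L_\delta$.
>
> If instead $\mathbb E|\hat\theta-\theta^*|^2\le\varepsilon^2$ on every instance, then:
>
> **(d)** $S\ge c\,\varepsilon^{-d}L_\varepsilon$.

## 6 Conclusion and discussion

We have determined the exponent of the memory needed for strongly convex stochastic optimization in every fixed dimension, for both oracles and all $\beta>2$. Outside the critical cases, the bounds agree to within a constant number of bits. We have not determined the exact logarithmic factors in the critical cases, which include every case with $d=\kappa=2$. The dependence of the constants on $d$, and objectives with a singular Hessian, are also left open.

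## References

1. S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. NeurIPS, 2024.
2. E. Belitser, S. Ghosal and H. van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.*, 2012.
3. T. Berg, O. Ordentlich and O. Shayevitz. Deterministic finite-memory bias estimation. COLT, 2021.
4. T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.
5. M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
6. M. Hellman. Finite-memory algorithms for estimating the mean of a Gaussian distribution. *IEEE Trans. Inf. Theory*, 1974.
7. M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
8. A. Jain and H. Tyagi. Effective memory shrinkage in estimation. ISIT, 2018.
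9. M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.
10. A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.
11. F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.
12. H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.
13. A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
14. M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
15. J. Owen and J. Horowitz. Size limits the sensitivity of kinetic schemes. *Nat. Commun.*, 2023.
16. B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.
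17. F. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Trans. Inf. Theory*, 1973.
18. Z. Wang and M. Mahoney. Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.
19. B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
20. G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson and C. De Sa. SWALP: stochastic weight averaging in low-precision training. ICML, 2019.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorems 1, 2 and 3

**The machine.** Choose $m$ with $2^{-m}\asymp\varepsilon$ and $2^{1-m}\sqrt d\le\varepsilon$. For $\ell=m,m-1,\dots,0$, run Proposition 7 on each coordinate with $\rho=2^{1-\ell}$ and an error parameter $\gamma_\ell$ specified below.

Fix a coordinate $i$. Let $\psi_\ell=2^{\ell-1}\theta^*_i\bmod1$, and let $y_\ell$ be its estimate. Call $y_\ell$ *accurate* if $\|y_\ell-\psi_\ell\|_{\mathbb T}\le1/16$.

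Set $\hat\psi_m=y_m$. For $\ell<m$, let $\hat\psi_\ell$ be a solution of $2\psi=\hat\psi_{\ell+1}\pmod1$ that is nearest to $y_\ell$. Only $\hat\psi_\ell$ is kept, and it takes $256\cdot2^{m-\ell}$ values. At the end, the machine halts and outputs as $\hat\theta_i$ twice the representative of $\hat\psi_0$ in $[-\frac12,\frac12)$.

Let $E_\ell=\|\hat\psi_\ell-\psi_\ell\|_{\mathbb T}$. If $y_\ell$ is accurate, then $E_\ell\le\frac14+\frac1{16}=\frac5{16}$. Suppose that also $E_{\ell+1}\le\frac5{16}$. One of the two solutions is at distance $E_{\ell+1}/2$ from $\psi_\ell$, and hence within $\frac7{32}<\frac14$ of $y_\ell$. That solution is selected, so $E_\ell=E_{\ell+1}/2$.

Since $|\theta^*_i|\le\frac12$, we have $|\hat\theta_i-\theta^*_i|\le6E_0$. Therefore

$$y_0,\dots,y_\ell\ \text{accurate}\quad\Longrightarrow\quad|\hat\theta_i-\theta_i^*|\le2^{1-\ell}.\tag{5}$$

The number of states is

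$$O\Big(\sum_{\ell=0}^m2^{d(m-\ell)}\,2^{a\ell}\,(\ell+1)^{8\cdot\mathbf 1\{b=s\}}\,L_{\gamma_\ell}\Big).\tag{6}$$

In a non-critical case, either $d>a$, or $a>d$ and $b\ne s$. The terms of (6) then decay geometrically away from $\ell=0$ or from $\ell=m$, respectively, up to the polynomial factors.

**Theorems 1 and 3.** Take $\gamma_\ell=\delta/(4dv_\ell^2)$, where $v_\ell=1+\min\{\ell,m-\ell\}$. With probability at least $1-\delta$ all estimates are accurate, and then $|\hat\theta-\theta^*|\le\varepsilon$ by (5).

The count (6) is $O(2^{\kappa m}L_\delta)$ in the non-critical cases, and $O(2^{\kappa m}m^{10}L_\delta)$ in all cases. The expected number of queries is

$$O\Big(\sum_\ell2^{\nu\ell}(\ell+1)^7L_{\gamma_\ell}^2\Big)=O(2^{\nu m}m^7L_\delta^2).$$

The lower bound in Theorem 1 is Proposition 8(a)–(c).

**Theorem 2.** The excess risk lies between $\frac12|\hat\theta-\theta^*|^2$ and $\frac{d\Lambda}2|\hat\theta-\theta^*|^2$, so it suffices to consider the mean squared error. Take $\gamma_\ell=\frac12\,8^{\ell-m}$. Splitting according to the smallest inaccurate level and using (5) gives

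$$\mathbb E|\hat\theta-\theta^*|^2=O\Big(4^{-m}+\sum_\ell4^{-\ell}\gamma_\ell\Big)=O(\varepsilon^2).$$

In the non-critical cases, (6) is $O(\varepsilon^{-d}L_\varepsilon)$ if $d>a$, and $O(\varepsilon^{-a})$ if $a>d$. In all cases it is $O(\varepsilon^{-\kappa}L_\varepsilon^{10})$.

Conversely, mean squared error $\varepsilon^2$ implies accuracy $2\varepsilon$ with probability at least $3/4$. Proposition 8 then gives $S\ge c\max\{\varepsilon^{-\kappa},\varepsilon^{-d}L_\varepsilon\}$. Solving these bounds for $\varepsilon^2$ proves the theorem. ∎

### A.2 Proof of Corollary 4

At each step, let the machine ignore the response and keep its state with probability $1-\alpha$. This adds no state. Given the past at the start of a waiting period, the response that is eventually used has mean

$$\alpha\sum_{j\ge0}(1-\alpha)^jK_x^j\,y(x,\cdot)=f(x)+\alpha\Big(g_x-\alpha\sum_{j\ge1}(1-\alpha)^{j-1}K_x^jg_x\Big),$$

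evaluated at the current hidden state. This is within $2\alpha\Gamma$ of $f(x)$.

Our machines use a response $Y$ only to draw a sign with mean $\pm Y_i/G$ (see Appendix B.2). Each such sign can therefore be coupled with its counterpart under (A3), with failure probability at most $\alpha\Gamma/G$. Under (A3), the expected number of queries is bounded uniformly over instances. For small enough $\alpha$, the two runs agree with probability at least $1-\min\{\delta,\varepsilon^2\}$. Applying this to the machines of Appendix A.1, with $\delta/2$ in place of $\delta$, proves the corollary. ∎

### A.3 Proof of Proposition 8

**Hard instances.** For $t\in\mathcal X_0$, let $F_t(x)=|x|^2-2\langle t,x\rangle$, whose minimizer is $t$. We use these functions and small perturbations of them, all with $\|f\|_\infty\le4d\le G/2$. The coordinates of the response are independent, take the values $\pm G$, and have mean $f(x)$.

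Each coordinate takes each value with probability at least $1/4$. The transition matrices $P,P'$ of the machine on two such instances therefore satisfy

$$e^{-\lambda_u}P'(u,v)\le P(u,v)\le e^{\lambda_u}P'(u,v),\qquad\lambda_u=\|f(x(u))-f'(x(u))\|_\infty.$$

For $F_t$ and $F_{t'}$, we have $\lambda_u\le2\sqrt d\,|t-t'|$.

Delete the unreachable states, which are the same for all these instances. At each step, send the machine back to its initial state with probability $\alpha$. The displayed inequalities are preserved and the chains become irreducible.

The new stationary laws are Abel averages of the original laws, so they converge to the Cesàro limits as $\alpha\to0$. Each argument below uses finitely many instances. We may thus assume that the chains are irreducible, with stationary error probability at most $\delta'=4\delta/3$, or, in (d), with mean squared error at most $2\varepsilon^2$. Put $L'=\log((1-\delta')/\delta')\ge cL_\delta$.

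**(a)** Fix a smooth function $g$ supported in $(-\frac12,\frac12)^d$ with $\nabla g(0)=e_1$. For $h\le1$ and $t\in h\mathbb Z^d\cap[-\frac14,\frac14]^d$, let

$$F_t^+(x)=F_t(x)+c_0h^\beta g\big((x-t)/h\big).$$

For a small constant $c_0$, this function satisfies (A2) and $I\preceq\nabla^2F^+_t\preceq3I$. Since $|\nabla F_t^+(t)|=c_0h^s$, its minimizer is at distance between $c_0h^s/3$ and $c_0h^s$ from $t$. In particular, (A1) holds. Choose $h$ so that $c_0h^s=9\varepsilon$.

Let $\pi,\pi'$ be the stationary laws for $F_t,F_t^+$. Let $A,A'$ be the sets of states whose outputs are within $\varepsilon$ of the respective minimizers. These sets are disjoint, so inequality (7) of Appendix B.3 gives $\sum_u\lambda_u\ge L'$.

Here $\lambda_u=O(h^{\beta-r})$ if $x(u)\in t+(-\frac h2,\frac h2)^d$, and $\lambda_u=0$ otherwise. At least $ch^{r-\beta}L'$ states therefore query this cube. There are at least $ch^{-d}$ such cubes, and they are disjoint. Hence $S\ge ch^{-(d+\beta-r)}L'$, which proves (a).

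**A bound for many hypotheses.** Let $t_1,\dots,t_N$ be the points of a grid of mesh $\sigma$ in $\mathcal X_0$, with $4\le N\asymp\sigma^{-d}$. Let $\pi_i$ be the stationary law for $F_{t_i}$, and let $A_i$ be the set of states whose output is at distance less than $\sigma/2$ from $t_i$. Suppose that $\pi_i(A_i)\ge1/2$ for all $i$.

The sets $A_i$ are disjoint and nonempty, so $S\ge N$. Thus $\ell=\lceil4S/N\rceil$ satisfies $\ell\le\min\{S,5S/N\}$. We claim that

$$\sum_{i\ne i'}e^{4\sqrt d\,\ell\,|t_i-t_{i'}|}\,\pi_{i'}(A_i)\ge\frac N{2e}.\tag{$*$}$$

Use the notation of Appendix B.3, and put $g_i(v)=\mathbf P_i(|\mathcal V_v|\le\ell,\ U_0\in A_i)$. Give every state the weight $q=\ell/(\ell+1)$, so that $\sum_{j\ge1}q^j=\ell$ and $q^\ell\ge1/e$. The numbers $|\mathcal V_v|$ form a permutation of $1,\dots,S$. Hence (8) and Lemma 9 give

$$\ell\,\pi_{i'}(A_i)\ \ge\ \sum_v\pi_{i'}(v)Z_{P_{i'}}(v,A_i;q)\ \ge\ e^{-1-4\sqrt d\,\ell\,|t_i-t_{i'}|}\sum_v\frac{\pi_{i'}(v)}{\pi_i(v)}\,g_i(v).$$

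Pair the terms $(i,i')$ and $(i',i)$, and apply the arithmetic–geometric mean inequality. Write $H_v=\sum_ig_i(v)$ and $H=\sum_vH_v$. Since $0\le g_i\le1$, the left side of $(*)$, multiplied by $e\ell$, is at least

$$\sum_v\sum_{i\ne i'}\sqrt{g_i(v)g_{i'}(v)}\ \ge\ \sum_v(H_v^2-H_v)\ \ge\ \frac{H^2}S-H.$$

Finally, $H=\ell\sum_i\pi_i(A_i)\ge\ell N/2\ge2S$. So $H^2/S-H\ge H\ge\ell N/2$, which proves $(*)$.

**(b)** Take $\sigma=3\varepsilon$. Then $(*)$ gives $e^{4d\ell}\delta'\ge1/(2e)$. Since $\ell\ge1$, it follows that $L_\delta=O(\ell)=O(S/N)$.

**(c)** For $d\ge2$ this follows from (b), so let $d=1$. Each nonzero entry $P_t(u,v)$ is affine in $t$, and its logarithmic derivative is bounded by $2$ in absolute value. Hence $(\log P_t(u,v))''\ge-4$.

The Markov chain tree theorem states that $\pi_t(v)$ is proportional to the sum, over spanning trees directed towards $v$, of the products of their $S-1$ transition probabilities. Let $e^{\Psi_A(t)}$ be the total of these sums over $v\in A$, and let $\Psi$ correspond to the set of all states. Then $\pi_t(A)=e^{\Psi_A(t)-\Psi(t)}$ and $|\Psi'|\le2S$. Sums of log-convex functions are log-convex, so $\Psi_A(t)+2St^2$ is convex.

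Use the grid of mesh $\sigma=3\varepsilon$, in increasing order. At an interior point $t_i$, the second difference of $\Psi-\Psi_{A_i}=-\log\pi_t(A_i)$ is at least $2L'$. Therefore

$$\Psi(t_{i+1})-2\Psi(t_i)+\Psi(t_{i-1})\ge2L'-4S\sigma^2.$$

The sum of the left sides telescopes and is at most $4S\sigma$. The number of interior points lies between $1/(2\sigma)$ and $1/\sigma$. It follows that $S\ge L'/(8\sigma^2)$.

**(d)** Take $\sigma=10\varepsilon$. Markov's inequality gives $\pi_i(A_i)\ge1/2$. On $A_i$, the output is at distance at least $|t_i-t_{i'}|/2$ from $t_{i'}$, so

$$\sum_{i\ne i'}|t_i-t_{i'}|^2\,\pi_{i'}(A_i)\le8N\varepsilon^2.$$

Comparing this with $(*)$, some distance $x\in[10\varepsilon,\sqrt d]$ satisfies $x^2e^{-4\sqrt d\,\ell x}\le16e\,\varepsilon^2<44\varepsilon^2$. The left side is log-concave in $x$, so the same bound holds at one of the two endpoints. At the lower endpoint it gives $\ell\ge c/\varepsilon$. At the upper endpoint it gives $\ell\ge cL_\varepsilon$. In both cases, $S\ge N\ell/5\ge c\,\varepsilon^{-d}L_\varepsilon$. ∎

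## Appendix B. Technical lemmas

### B.1 The polynomial sign test (Lemma 5)

**Amplifying one mean.** For a coin with mean $\mu_i$, define a *stream* as follows. A counter $y$ starts at $0$. At each step, stop with probability $1/(n^2+1)$. Otherwise, flip the coin and add the result to $y$. Whenever $|y|=n$, emit the *token* $\operatorname{sign}(y)$ and reset $y$ to $0$. On stopping, emit a last token $\operatorname{sign}(y)$ with probability $|y|/n$.

The number of flips has mean $n^2$ and is independent of their values. The sum of the tokens therefore has mean exactly $n\mu_i$.

Suppose that $|n\mu_i|\le B$, and let $\vartheta=1/(8B)$. During $\lfloor\vartheta n^2\rfloor$ flips, the drift of the counter is at most $n/2$. By Kolmogorov's inequality, its centered part stays below $n/2$ in absolute value with probability at least $1-4\vartheta\ge1/2$. Independently, the stream stops after at most this many flips with probability at least $1-e^{-\vartheta/2}$.

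After each reset, the stream thus has a constant probability of stopping before the next one. Its number $V$ of tokens satisfies $\mathbb Ee^{\lambda_0V}\le2$ for some $\lambda_0>0$ that depends only on $B$.

**Products.** We define the stream of a monomial recursively. The constant monomial emits one token $+1$. For any other monomial, run the stream of its first factor. At each token, suspend that stream, run a fresh stream for the remaining factors, and emit the tokens of the latter multiplied by the suspended token. By independence, the token sum has mean $\prod_i(n\mu_i)$, where the product is over the factors.

A suspended stream has either finished or just reset its counter. It is therefore described by two bits: whether it has finished, and the sign of its token. Only one counter is active at any time, so the product needs $O(n)$ states.

Let $V'$ be the token count of the inner stream. The token count of the product has moment generating function $\mathbb E[(\mathbb Ee^{\lambda V'})^V]$. For $\lambda\le\lambda_0$, Jensen's inequality gives $\mathbb Ee^{\lambda V'}\le2^{\lambda/\lambda_0}$. By induction on the degree, the exponential moment bound persists with a smaller constant $\lambda_0$. The same induction shows that the expected number of flips is $O(n^2)$.

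**The test.** A *round* first emits an independent fair token. It then selects each monomial of $P$ with probability equal to its absolute coefficient divided by $B$, and selects none with the remaining probability. It emits the tokens of the selected monomial multiplied by the sign of its coefficient.

The rounds are i.i.d. The token sum $Z$ of a round has mean $P(n\mu)/B$, and $\mathbb Ee^{\lambda_0|Z|}\le2$ after decreasing $\lambda_0$ once more. Add all tokens to a second counter that starts at $0$. When this counter reaches $\pm H$, stop and return its sign. The procedure has $O(nH)$ states.

Suppose that $P(n\mu)\ge\eta$, the other case being symmetric. For $\lambda=c\eta$ with $c$ small,

$$\mathbb Ee^{-\lambda Z}\le1-\lambda\eta/B+O(\lambda^2)\le1.$$

By the maximal inequality for nonnegative supermartingales, the sums at the ends of rounds ever fall to $-x$ or below with probability at most $e^{-\lambda x}$.

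The counter may reach $-H$ in the middle of a round. If it does, imagine completing that round. At that time each suspended stream has finished or restarts afresh. The rest of the round thus consists of at most $B$ fresh monomial streams, and its conditional expected number of tokens is bounded. By Markov's inequality, the round ends at or below $-H+C$ with conditional probability at least $1/2$.

The error probability is therefore at most $2e^{-\lambda(H-C)}$. This is at most $\gamma$ for some $H=O(L_\gamma/\eta)$.

For the running time, consider a block of $CH^2$ rounds and condition on all tokens other than the fair ones. If $C$ is large, the sum of the fair tokens lies in any given interval of length $2H$ with probability at most $1/2$. The test thus lasts $O(H^2)$ rounds in expectation, whatever the value of $\mu$. Every round is almost surely finite, so the test halts. If $\|n\mu\|_\infty\le B$, Wald's identity bounds the expected number of flips by $O(n^2H^2)$. ∎

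### B.2 The local model (Lemma 6)

Write $h=h_j$, and take $j_0$ large enough that $kh\le1/2$. Let $\Phi(v)=h^{-2}F(x+hv)$. Its Taylor coefficients at $0$ are $c_\omega=h^{|\omega|-2}\partial^\omega F(x)/\omega!$. By (A2), on bounded subsets of its domain, $\Phi$ differs from its Taylor polynomial of degree $k$ by $O(h^{\beta-2})$. The same bound holds for the gradients.

A polynomial of degree at most $k$ is determined by its values on $\{0,\dots,k\}^d$. Up to an additive constant, it is also determined by its gradients on this set. For each multi-index $\omega$ with $1\le|\omega|\le k$, fix a linear combination of these values (if $r=0$) or gradient coordinates (if $r=1$) that returns the coefficient of $v^\omega$. Define $z_\omega$ by applying this combination to $\Phi$. Then

$$z_\omega=h^{r-2}\sum_{v,i}w_{\omega,v,i}\,f_i(x+hv)=c_\omega+O(h^{\beta-2}),$$

where the weights $w_{\omega,v,i}$ are fixed, and $i$ takes a single value if $r=0$. Since $\nabla F(\theta^*)=0$ and the Hessian is bounded, this proves item 2 for large $j_0$.

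For item 1, take an integer $W\ge G\max_\omega\sum_{v,i}|w_{\omega,v,i}|$. Select $(v,i)$ with probability $G|w_{\omega,v,i}|/W$, query $x+hv$, and return a sign with conditional mean $\operatorname{sign}(w_{\omega,v,i})Y_i/G$. With the remaining probability, make a dummy query and return a fair sign. This coin has mean $z_\omega/n_j$.

For item 3, let $p(v)=\sum_\omega z_\omega v^\omega$, $A=\nabla^2p(0)$ and $v^*=(\theta^*-x)/h$. Then $|v^*|\le2R$, and we have three estimates.

- Since $\nabla\Phi(v^*)=0$, we have $|\nabla p(v^*)|=O(h^{\beta-2})$.
- Since $A=\nabla^2F(x)+O(h^{\beta-2})$, we have $A\succeq I/2$ for large $j_0$.
- For $|v|\le4R$, we have $\|\nabla^2p(v)-A\|=O(h)$. Indeed, terms with $|\omega|\ge3$ occur only if $\beta>3$, and then $z_\omega=O(h)$.

Define $v_0=0$ and $v_{l+1}=v_l-A^{-1}\nabla p(v_l)$. As long as $|v_l-v^*|\le2R$, the three estimates give

$$|v_{l+1}-v^*|\le Ch\,|v_l-v^*|+Ch^{\beta-2}.$$

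For large $j_0$, the iterates therefore stay within $2R$ of $v^*$. Since $k-1\ge\beta-2$, we obtain $|v_{k-1}-v^*|=O(h^{\beta-2})$.

By Cramer's rule and induction, $v_{k-1}=N(z)/D(z)$, where $N$ is a fixed vector of polynomials and $D$ is a fixed power of $\det A$. As $\det A\ge2^{-d}$, the value $D(z)$ is bounded below. Finally, $|T(x,j)-\theta^*|=h\,|v_{k-1}-v^*|=O(h^{\beta-1})$. ∎

### B.3 Comparing two transition matrices

Let $P$ be an irreducible stochastic matrix on $S$ states. For a state $v$, a set $A$ and weights $q\in[0,1]^S$, define

$$Z_P(v,A;q)=\sum_{\text{paths }\omega}P(\omega)\prod_{u\text{ visited by }\omega}q_u.$$

The sum is over paths of any length, including zero, that start at $v$, never return to $v$, and end in $A$. The number $P(\omega)$ is the product of the transition probabilities along $\omega$. Each visited state contributes its weight only once.

> **Lemma 9.** Let $P,P'$ be irreducible stochastic matrices with $e^{-\lambda_u}P'(u,w)\le P(u,w)\le e^{\lambda_u}P'(u,w)$ for all $u,w$. Then, for all $v$, $A$ and $q\in[0,1]^S$,
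> $$Z_P\big(v,A;(q_ue^{-2\lambda_u})_u\big)\le Z_{P'}(v,A;q).$$
> In particular, their stationary laws satisfy, for all sets $A,A'$,
> $$\pi(A)\,\pi'(A')\le e^{2\sum_u\lambda_u}\,\pi'(A)\,\pi(A').\tag{7}$$

The quantity $Z_P$ has a probabilistic meaning. For the stationary chain $(U_n)_{n\le0}$, let $\mathcal V_v$ be the set of states visited from the last visit to $v$ up to time $0$, inclusive. Its size is the rank of $v$ when the states are ordered by their most recent visit. Decomposing at the last visit to $v$ gives

$$\pi(v)\,Z_P(v,A;q)=\mathbb E\Big[\mathbf 1\{U_0\in A\}\prod_{u\in\mathcal V_v}q_u\Big].\tag{8}$$

*Proof of Lemma 9.* We go through the states $u$ one at a time. At each step we replace row $u$ of $P$ by row $u$ of $P'$, and we replace the weight $q_ue^{-2\lambda_u}$ by $q_u$. All intermediate matrices have the same support, so they are irreducible. It suffices to show that no step decreases $Z$.

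The function $Z$ is affine in each weight. We may therefore assume that all weights other than that of $u$ are $0$ or $1$. Call the states of weight $0$ among them *forbidden*. Write $Z=Z_0+\tilde q\,Z_1$, where $\tilde q$ is the weight of $u$. The term $Z_0$ comes from paths that avoid $u$, so it does not depend on row $u$. We must show that changing this row changes $Z_1$ by a factor of at most $e^{2\lambda_u}$.

If $u\ne v$, cut each path at its first and last visits to $u$. This gives

$$Z_1=\phi\cdot\frac{\sum_wP(u,w)\,a_w}{\sum_wP(u,w)\,b_w}.$$

Here $\phi$ is the total probability of the allowed initial pieces from $v$ to $u$. The number $a_w$ is $\mathbf 1\{u\in A\}$ plus the sum of $P(\omega)$ over the paths from $w$ to $A$ that avoid $u$, $v$ and the forbidden states. The number $b_w$ is the probability of reaching $v$ or a forbidden state before $u$, starting from $w$ and counting time zero.

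These quantities are nonnegative and do not depend on row $u$. The denominator is positive by irreducibility. The numerator and the denominator each change by a factor of at most $e^{\lambda_u}$. If $u=v$, then $Z_1$ has the form of the numerator alone. This proves the first inequality.

Taking $q\equiv1$ and using (8), we obtain $e^{-2\sum_u\lambda_u}\pi(A)/\pi(v)\le\pi'(A)/\pi'(v)$. Multiplying by $\pi(v)\pi'(v)$ and summing over $v\in A'$ gives (7). ∎
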